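\documentclass[aps,amsmath,onecolumn,amssymb]{revtex4}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Nt}{N_{\rm train}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}

\title{Quantum Deep Learning from the Triple-Angle Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wiebe, Kapoor and Svore showed that a quantum computer can estimate the training gradient of a Boltzmann machine at a cost proportional to $\sqrt{\kappa}$, where $\kappa$ measures the error of the mean-field approximation. Their proof relies on quantum rejection sampling, randomized amplitude amplification and the synthesis of single-qubit rotations. We give a short, self-contained proof that needs none of these. It rests on the inequality $e^t\ge 1+t$ and the formula for $\sin 3\theta$, and it yields exact Gibbs samples from Hadamard gates and classical logic. The same two facts also prove their second theorem, on training with a data oracle, with a better bound and without a bias present in the original argument.
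\end{abstract}

\maketitle

\section*{Introduction}

We give an elementary proof of the main theorem of Wiebe, Kapoor and Svore~\cite{WKS} on the quantum training of Boltzmann machines. The sampling in our proof is classical, and all of the quantum reasoning is contained in one line of linear algebra.

A Boltzmann machine has $n$ binary units $z=(v,h)$, divided into visible units $v$ and hidden units $h$, on a connected graph with $E$ edges. Its biases $b_i$ and weights $w_{ij}$ define the Gibbs distribution
\begin{equation}
P(z)=\frac{e^{-H(z)}}{Z},\qquad H(z)=-\sum_i b_iz_i-\sum_{\text{edges }ij}w_{ij}z_iz_j .
\end{equation}
Write $P_x$ for $P$ conditioned on $v=x$. Training maximizes $O_{\rm ML}$, the average log-likelihood of the vectors $x_1,\dots,x_{\Nt}$ minus a penalty $\frac{\lambda}{2}\|w\|^2$. Its derivatives are
\begin{equation}
\frac{\partial O_{\rm ML}}{\partial w_{ij}}=\langle z_iz_j\rangle_{\rm data}-\langle z_iz_j\rangle_{\rm model}-\lambda w_{ij},\qquad
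\frac{\partial O_{\rm ML}}{\partial b_i}=\langle z_i\rangle_{\rm data}-\langle z_i\rangle_{\rm model},
\label{eq:grad}
\end{equation}
where the model average is over $P$ and the data average is over the uniform mixture of the $P_{x_k}$.

Let $\kappa$ and $\kappa_x$ bound the mismatch between these distributions and their mean-field approximations (Definition~\ref{def:kappa}). Theorem~1 of~\cite{WKS} states that the gradient can be estimated from $\Nt$ samples with an expected
\begin{equation}
\Ot\Big(\Nt E\big(\sqrt{\kappa}+\max_x\sqrt{\kappa_x}\big)\Big)
\label{eq:main}
\end{equation}
operations, by an algorithm called GEQS. Theorem~2 of~\cite{WKS} treats a variant, GEQAE, which reads the data through a quantum oracle. The next two sections outline our proofs and compare them with earlier work. The complete proof of~(\ref{eq:main}) is in Appendices~\ref{app:tools} and~\ref{app:geqs}.

\section*{Simplified GEQS Algorithm}

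The proof in~\cite{WKS} prepares a mean-field state by single-qubit rotations and turns it into a coherent Gibbs state by quantum rejection sampling~\cite{ORR}. It then imports two results. One is the randomized search algorithm of~\cite[Theorem~3]{BHMT}, needed because the success probability is unknown. The other is the efficient approximation of rotations by discrete gates, as in~\cite{RS}. The simplest variant we know of draws the number of Grover iterations at random from a fixed range (see~\cite{BBHT} and~\cite[Section~3.1]{AKV}). Its analysis still needs the state after an arbitrary number of iterations, a trigonometric sum, and a separate case for success probabilities near $1$. Fixed-point search~\cite{YLC} needs Chebyshev phase sequences instead, and the weakly measured loop of~\cite{FH} needs the solution of a Lyapunov equation.

Our argument has two steps. First, a classical rejection sampler picks a random point in a cube and accepts if the point lies in a region $R$. The inequality $e^t\ge1+t$ shows that $R$ has volume at least $1/\kappa$. The task is therefore to find a uniformly random point of $R$. This involves no rotation gates, so nothing has to be synthesized and no gate errors accumulate.

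Second, one Grover step~\cite{Gro96} turns a circuit that accepts with probability $\sin^2\theta$ into one that accepts with probability $\sin^23\theta$, at three times the cost. We apply this recursively and run every level. Since $\theta\ge1/\sqrt\kappa$, the angles
\begin{equation}
\theta,\ 3\theta,\ 9\theta,\ \dots
\end{equation}
reach $\pi/4$ by the time the cost has grown by a factor $O(\sqrt\kappa)$. They cannot jump over the interval $[\pi/4,3\pi/4]$, so some level accepts with probability at least $1/2$. We never need to know which one.

These ideas have a history. Rejection sampling is due to von Neumann~\cite{vN}, and its mean-field version, with cost linear in $\kappa$, is in~\cite{WKGS}. Searching over the seed of a classical algorithm appears in~\cite[Section~3]{BHMT}, and comparisons replace rotations in~\cite{SLSB}. Drawing random digits only when they are needed is standard~\cite{KY}. Recursive tripling is used in~\cite{HMW,AKV}, and deterministic schedules for an unknown number of solutions go back at least to~\cite{OW}. Our contribution is to combine these elementary devices into a complete proof of both theorems of~\cite{WKS}. Table~\ref{tab:cost} summarizes the outcome.

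\begin{table}[t]
\begin{tabular}{|l|c|c|l|}
\hline
 & Operations & Oracle queries & Quantum results imported\\
\hline
GEQS~\cite[Theorem 1]{WKS} & $\Ot(\Nt E\sqrt K)$ & -- & randomized search, rotation synthesis\\
Theorem~\ref{thm:geqs} & $\Ot(\Nt E\sqrt K)$ & -- & none\\
\hline
GEQAE~\cite[Theorem 2]{WKS} & $\Ot(EK/\delta)$ & $\Ot(K/\delta)$ & amplitude estimation, rotation synthesis\\
Theorem~\ref{thm:geqae} & $\Ot(E\sqrt K/\delta)$ & $\Ot(1/\delta)$ & none\\
\hline
\end{tabular}
\caption{Costs and prerequisites, with $K=\kappa+\max_x\kappa_x$. The upper rows refer to the whole gradient and the lower rows to one derivative with error $\delta$.\label{tab:cost}}
\end{table}

\section*{Simplified GEQAE Algorithm}

When the data can be queried in superposition, one derivative can be found to error $\delta$ at a cost proportional to $1/\delta$. The algorithm of~\cite{WKS} runs its rejection step on a superposition of training vectors and conditions on acceptance. This favors the vectors that are accepted more often, so in general it does not give the data average.

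Our sampler avoids the problem because its amplification uses no measurements. We load one training vector and make the sampler succeed almost surely for that vector, so there is nothing to condition on. The resulting average is read out by the same triple-angle formula, now applied near $\theta=\pi/4$. This gives the $\sqrt\kappa$ scaling that~\cite{WKS} obtains only when the success probability is known up to a constant factor. The details are in Appendix~\ref{app:geqae}.

\section*{Conclusions}

The quantum speedup of~\cite{WKS} follows from a classical rejection sampler and one Grover step applied recursively. The simplification has a price: we store logarithmically many seed qubits for each unit, and we do not produce the coherent Gibbs state. Neither point affects the two theorems. In return, the samples behind the main theorem are exact even with a discrete gate set.

\appendix

\section{Rejection sampling and angle tripling}\label{app:tools}

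We start with the hypothesis of~\cite{WKS}. Our proofs use no optimality property of the mean-field approximation, so we allow any product distribution.

\begin{definition}\label{def:kappa}
Let $Q$ be a product distribution on $\{0,1\}^n$ with means $\mu_i=1/(1+e^{-\phi_i})$, such as the mean-field approximation to $P$. Set
\[
\ln Z_Q=\sum_zQ(z)\ln\frac{e^{-H(z)}}{Q(z)},\qquad L(z)=\ln\frac{e^{-H(z)}}{Z_Q\,Q(z)} .
\]
We are given a number $\kappa$ such that $e^{L(z)}\le\kappa$ for all $z$. The quantities $Q_x$, $Z_{x,Q}$ and $\kappa_x$ are defined in the same way for the machine on the hidden units obtained by fixing $v=x$.
\end{definition}

(The logarithm on $Z_Q$ is missing in Definition~1 of~\cite{WKS}, but is present in the proof of Lemma~1 there.) By construction $\sum_zQ(z)L(z)=0$, and so $\kappa\ge1$. Since $H$ is multilinear and $Q$ is a product distribution,
\begin{equation}
L(z)=H(\mu)-H(z)+\phi\cdot(\mu-z).
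\label{eq:L}
\end{equation}

We count Hadamard, NOT, CNOT and Toffoli gates, measurements, and classical bit operations. The notation $\Ot$ hides factors polylogarithmic in $E$, $\Nt$, $\kappa$, $\kappa_x$, $1/\delta$ and an upper bound on the magnitudes of the parameters. As in~\cite{WKS}, finding the mean-field parameters is charged $\Ot(E)$. Precisely, we take $w$, $b$ and $\phi$ to be computable to $\ell$ binary places with $\Ot(E)\poly(\ell)$ Boolean gates, with $x$ as an input in the clamped case. Connectedness gives $n\le E+1$, so~(\ref{eq:L}) has $O(E)$ terms. Ordinary arithmetic then gives all the $\mu_i$ and $e^{L(z)}/\kappa$ to within $2^{-\ell}$ at the same cost. We also use the textbook fact that a Boolean circuit can be run reversibly with constant-factor overhead~\cite{NC}.

The first lemma is classical. For $u=(u_0,\dots,u_n)\in[0,1)^{n+1}$, let $z_i(u)=1$ if $u_i<\mu_i$ and $z_i(u)=0$ otherwise, and put
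\[
R=\{u:\ u_0<e^{L(z(u))}/\kappa\}.
\]

\begin{lemma}\label{lem:region}
(a) We have $\vol R\ge1/\kappa$, and if $u$ is uniform on $R$ then $z(u)$ has distribution $P$.

(b) There is a Boolean circuit $T_\ell$ of size $\Ot(E)\poly(\ell)$ that reads the first $\ell$ bits of each $u_i$ and either reports ``undecided'' or correctly reports $z(u)$ and whether $u\in R$. It is undecided on a set of volume at most $8(n+1)2^{-\ell}$.
\end{lemma}

\begin{proof}
(a) The part of $R$ where $z(u)=z$ has volume $Q(z)e^{L(z)}/\kappa$, which is proportional to $e^{-H(z)}$. Summing over $z$ gives $\vol R\ge\sum_zQ(z)(1+L(z))/\kappa=1/\kappa$.

(b) Make the $n+1$ comparisons, with $u_0$ last, computing each side to within $2^{-\ell}$. Report ``undecided'' if the two computed sides ever differ by at most $2\cdot2^{-\ell}$. Otherwise every comparison is correct. At the first undecided comparison, a coordinate lies within $4\cdot2^{-\ell}$ of a threshold that does not depend on it. For each coordinate this has probability at most $8\cdot2^{-\ell}$.
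\end{proof}

The second lemma holds all of the quantum mechanics.

\begin{definition}
A \emph{trial} is a quantum circuit without measurements, started in $\ket0$, with a designated flag qubit and output register. It \emph{accepts} if a final measurement of the flag gives $1$. Its \emph{size} is its number of gates plus its number of qubits.
\end{definition}

\begin{lemma}\label{lem:triple}
Given $\kappa$ and a trial $A$ of size $C$ that accepts with probability at least $1/\kappa$, one can build a trial of size $O(C\sqrt\kappa)$ that accepts with probability at least $1/2$. Conditioned on acceptance, the two trials have the same output distribution.
\end{lemma}

\begin{proof}
Write $\ket\psi=A\ket0=\ket g+\ket r$, where $\ket g$ has flag $1$ and $\ket r$ has flag $0$. Let $p=\langle g|g\rangle=\sin^2\theta$ with $0\le\theta\le\pi/2$. Let $S_1$ negate the states with flag $1$, and let $S_0=2\ket0\bra0-I$. Each costs $O(C)$ gates, using reusable scratch qubits. The trial $A'=AS_0A^\dagger S_1A$ prepares
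\begin{equation}
\big(2\ket\psi\bra\psi-I\big)\big(\ket r-\ket g\big)=2(1-2p)\ket\psi-\ket r+\ket g=(3-4p)\ket g+(1-4p)\ket r .
\end{equation}
It therefore has the same conditional output distribution as $A$, and accepts with probability $p(3-4p)^2=\sin^23\theta$. Set $A_0=A$ and $A_{k+1}=A_k'$. Then $A_k$ has size $O(3^kC)$ and accepts with probability
\begin{equation}
p_k=\sin^2(3^k\theta).
\label{eq:pk}
\end{equation}

Let $m=\lceil\log_9\kappa\rceil$, so that $3^m\theta\ge\sqrt\kappa\sin\theta\ge1>\pi/4$. The least $k\ge0$ with $3^k\theta\ge\pi/4$ has $k\le m$ and $3^k\theta<3\pi/4$, and hence $p_k\ge1/2$. Run $A_0,\dots,A_m$ on separate registers, accept if any of them accepts, and reversibly copy out the output of the first one that does. The runs are independent, so the conditional output distribution is unchanged. The total size is $O(3^mC)=O(C\sqrt\kappa)$.
\end{proof}

\section{Gradient estimation from exact samples}\label{app:geqs}

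The two lemmas now give Theorem~1 of~\cite{WKS}.

\begin{theorem}\label{thm:geqs}
For a Boltzmann machine on a connected graph with $E$ edges, a quantum algorithm can draw $\Nt$ samples from $P$ and one sample from each $P_{x_k}$, all exact and independent. From them it computes an unbiased estimate of the gradient of $O_{\rm ML}$ in which every component has variance at most $1/(2\Nt)$. The expected number of operations is
\[
\Ot\Big(\Nt E\big(\sqrt\kappa+\max_k\sqrt{\kappa_{x_k}}\big)\Big).
\]
\end{theorem}

\begin{proof}
Take $\ell=\lceil\log_2(8(n+1)\kappa)\rceil$. Let $A$ be the trial that generates the first $\ell$ bits of each $u_i$ with Hadamard gates, outputs them, and accepts unless $T_\ell$ reports $u\notin R$. It has size $\Ot(E)$. Let $M$ be the set of points $u$ whose leading bits are accepted. By Lemma~\ref{lem:region},
\[
R\subseteq M,\qquad 1/\kappa\le\vol M\le\vol R+1/\kappa\le2\vol R .
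\]
To sample from $P$, repeat the following round until it returns a value.
\begin{enumerate}
\item Run and measure the trial that Lemma~\ref{lem:triple} builds from $A$. If it rejects, end the round.
\item Extend its output by fair coin flips, applying $T_\ell,T_{\ell+1},\dots$ classically until one of them decides. If $u\in R$, return $z(u)$.
\end{enumerate}

Step~1 accepts with probability at least $1/2$. Its output followed by the coin flips is then a uniform point $u\in M$, which lies in $R$ with probability at least $1/2$. So the expected number of rounds is at most $4$. The final $u$ is uniform on $R$, and hence $z(u)$ has distribution exactly $P$.

Step~1 costs $\Ot(E\sqrt\kappa)$. In step~2 the test $T_{\ell+j}$ is undecided with probability at most $(2^{-j}/\kappa)/\vol M\le2^{-j}$. The expected cost of that step is therefore $\sum_j2^{-j}\,\Ot(E)\poly(\ell+j)=\Ot(E)$.

The same procedure samples $P_x$ at expected cost $\Ot(E\sqrt{\kappa_x})$. Draw the $2\Nt$ samples and replace the averages in~(\ref{eq:grad}) by empirical means, which takes $\Ot(\Nt E)$ further operations. Each empirical mean is unbiased. It is an average of $\Nt$ independent bits, so its variance is at most $1/(4\Nt)$.
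\end{proof}

\section{Gradient estimation with a data oracle}\label{app:geqae}

This appendix is not needed for Theorem~\ref{thm:geqs}. Suppose that the data are supplied by the oracle $U_O\ket k\ket y=\ket k\ket{y\oplus x_k}$, and let $K=\kappa+\max_k\kappa_{x_k}$. The following result implies Theorem~2 of~\cite{WKS}, since $K\ge1$ and a constant learning rate only rescales $\delta$.

\begin{theorem}\label{thm:geqae}
Fix $\eta>0$. Any one of the derivatives~(\ref{eq:grad}) can be computed to within $\delta$, with probability at least $1-\eta$, using $\Ot(1/\delta)$ queries to $U_O$ and $\Ot(E\sqrt K/\delta)$ other operations.
\end{theorem}

We need a way to estimate an acceptance probability. The next lemma is known~\cite{Gro98,BHMT,AR}. We derive it from~(\ref{eq:pk}), following Grover's idea~\cite{Gro98} of subtracting the current estimate and amplifying the remainder.

\begin{lemma}\label{lem:estimate}
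Fix $\eta>0$. The acceptance probability $a$ of a trial $B$ of size $C$ can be found to within $\epsilon$, with probability at least $1-\eta$, using $\Ot(1/\epsilon)$ calls to $B$ and $B^\dagger$ and $\Ot(C/\epsilon)$ operations in all.
\end{lemma}

\begin{proof}
We maintain $t$ and $\Delta$ with $|a-t|\le\Delta$, starting from $t=\Delta=1/2$. Let $A$ be the trial that uses a fair coin to select as its flag either the flag of $B$ or an independent bit of mean $1-t$. It accepts with probability $(1+a-t)/2=\sin^2(\pi/4+\beta/2)$, where $\beta=\arcsin(a-t)$. By~(\ref{eq:pk}),
\[
(-1)^k(2p_k-1)=\sin(3^k\beta).
\]
Choose $k$ with $1/3<3^k\Delta\le1$. If $|a-t|\ge\Delta/2$, then $\Delta/2\le|\beta|\le\pi\Delta/2$, so $1/6\le3^k|\beta|\le\pi/2$. In that case the right-hand side has the sign of $a-t$ and magnitude at least $\sin(1/6)$. By Hoeffding's inequality, a majority vote over $O(\log(1/\gamma))$ runs of $A_k$ finds this sign except with probability $\gamma$.

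Move $t$ by $\Delta/4$ in the direction of the voted sign, and replace $\Delta$ by $3\Delta/4$. This preserves the invariant if the sign is correct, and it does so for either sign if $|a-t|<\Delta/2$. After $J=O(\log(1/\epsilon))$ stages we have $\Delta\le\epsilon$, and we take $\gamma=\eta/J$. The moves total less than $1/2$, so $t$ stays in $[0,1]$. It has $O(J)$ binary digits, so the bit of mean $1-t$ is produced exactly by Hadamard gates and a comparison. One run of $A_k$ makes $3^k\le1/\Delta$ calls, and the sum of $1/\Delta$ over all stages is $O(1/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geqae}]
Let $f(z)$ be the monomial $z_i$ or $z_iz_j$ in the chosen derivative. Put $\epsilon=\delta/10$ and $\ell=\lceil\log_2(8(n+1)K/\epsilon)\rceil$, and use $K$ in place of $\kappa$ and of every $\kappa_x$.

For a fixed $x$, take the trial $A$ from the proof of Theorem~\ref{thm:geqs} with this $\ell$. Let it output the configuration reported by $T_\ell$, or an arbitrary one if $T_\ell$ is undecided. Let $Y\subseteq R$ be the set on which $T_\ell$ reports $u\in R$. Then $\vol(M\setminus Y)\le\epsilon/K\le\epsilon\vol M$. Both $P_x$ and the accepted output give each $z$ a probability of at least $\vol\{u\in Y:z(u)=z\}/\vol M$. These lower bounds sum to at least $1-\epsilon$, so the two distributions are within $\epsilon$ in total variation.

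Apply Lemma~\ref{lem:triple}, run $\lceil\log_2(1/\epsilon)\rceil$ copies, and copy out the first accepted output. This is a measurement-free circuit of size $\Ot(E\sqrt K)$ whose output is within $2\epsilon$ of $P_x$, with no conditioning. One circuit serves every $x$: keep $x$ in a register that is only read and is left out of the reflections $S_0$.

Next, generate an index $k$ within $\epsilon$ of uniform by reducing a random $\lceil\log_2(\Nt/\epsilon)\rceil$-bit integer modulo $\Nt$. Load $x_k$ with one query, run the circuit above, and use $f(z)$ as the flag. Different indices label orthogonal branches, so this trial accepts with probability within $3\epsilon$ of $\langle f\rangle_{\rm data}$. Lemma~\ref{lem:estimate}, with failure probability $\eta/2$, then gives $\langle f\rangle_{\rm data}$ to within $4\epsilon$ at the stated cost. The same construction without clamping gives $\langle f\rangle_{\rm model}$. The total error in~(\ref{eq:grad}) is at most $8\epsilon<\delta$.
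\end{proof}

We close by making precise the bias mentioned in the main text. Let $Z_x=\sum_he^{-H(x,h)}$. In~\cite{WKS} the vector $x$ passes the rejection step with probability $q_x=Z_x/(\kappa_xZ_{x,Q})=e^{{\rm KL}(Q_x\|P_x)}/\kappa_x$. The quotient of probabilities estimated there is thus
\[
\frac{\sum_kq_{x_k}\langle f\rangle_{P_{x_k}}}{\sum_kq_{x_k}},
\]
which need not equal $\langle f\rangle_{\rm data}$. For example, take the path $v$--$h_1$--$h_2$ with zero biases, weights $s$ and $1$, training set $\{0,1\}$ and $\kappa_0=\kappa_1$. The mean-field divergence is a positive constant for $x=0$, and it tends to $0$ for $x=1$ as $s\to\infty$. For $f=v$ and large $s$ the quotient is therefore below the true value $1/2$. The proof above gives every training vector the same weight, up to $O(\epsilon)$ in total.

\end{document}
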